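# Counting the Iterated Limits of a Set-Valued Map

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many different maps can be obtained from a set-valued map $F:\mathbb R^n\rightrightarrows\mathbb R^m$ by repeatedly taking the complement, the superior and inferior limits, and the two open limits of Khanh and Luc, all limits being taken over punctured neighborhoods. For semialgebraic maps the maximum is $18$ if $n=1$, $66$ if $n=2$, and $8n\lfloor n/2\rfloor+28n+42$ if $n\ge3$. For semilinear maps it is $20n+26$ if $n\geq2$. These values are attained for every $m\ge1$. In contrast, there is a map from $\mathbb R$ to $\mathbb R$ with closed graph on which all compositions of the inferior limit and the superior open limit give different results.

**Key Words:** Set-valued maps, open limits, closure-complement problem, semialgebraic sets, stability.

AMS Mathematics subject classification: 49J53, 54C60, 14P10

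# 1 Introduction

In this paper $\Lambda=\mathbb R^n$ and $X=\mathbb R^m$ with $n,m\ge1$. A set-valued map $F:\Lambda\rightrightarrows X$ may have empty values and is identified with its graph. The notation $\lambda^i\to\mu$ always includes the requirement $\lambda^i\ne\mu$. Four new maps are associated with $F$:

- the superior limit: $x\in SF(\mu)$ if $d(x,F(\lambda^i))\to0$ for some sequence $\lambda^i\to\mu$;
- the inferior limit: $x\in LF(\mu)$ if $d(x,F(\lambda^i))\to0$ for every sequence $\lambda^i\to\mu$;
- the superior open limit: $x\in UF(\mu)$ if a fixed neighborhood of $x$ lies in all $F(\lambda^i)$ for some sequence $\lambda^i\to\mu$;
- the inferior open limit: $x\in IF(\mu)$ if a fixed neighborhood of $x$ lies in $F(\lambda)$ for all $\lambda\ne\mu$ near $\mu$.

The last two, written limsupo and liminfo, were introduced by Khanh and Luc [8] to study the stability of variational relation problems; see [11] for a recent use of the associated continuity notions. They make the family of limits closed under conjugation by the complement $cF(\lambda)=X\setminus F(\lambda)$. Kuratowski [9] proved that closure and complement produce at most 14 sets from a given set. This suggests the following problem:

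*Find the largest possible number $\kappa(F)$ of maps, including $F$, that can be obtained from $F$ by applying $S,L,U,I$ and $c$ repeatedly.*

We prove that the maximum is as follows, whatever $m$ is.

| | $n=1$ | $n=2$ | $n\ge3$ |
|---|---|---|---|
| semilinear $F$ | 18 | 66 | $20n+26$ |
| semialgebraic $F$ | 18 | 66 | $8n\lfloor n/2\rfloor+28n+42$ |

The proof gives normal forms, and hence all identities between iterated limits in these two classes. Its main step shows that, up to closure of the values, the iterates of $U$ settle two dimensions of the parameter space at a time. For maps that merely have a closed graph, Cantor–Bendixson derivatives already show that $\kappa(F)$ can be infinite. We prove more: on such maps $L$ and $U$ generate a free monoid.

The closure-complement theorem has many variants, see [7, 13]. Several closure operators are considered in [2, 12], but those results do not apply to $L$ and $U$, which are not idempotent. The inferior limit alone has been iterated in selection theory, as Brown's derived mappings [3] and, for definable maps, as a Glaeser-type refinement [1]. Termination of this process by a dimension count is a known idea, and no novelty is claimed for Lemma 3.2. We also use the generic continuity theorem of Daniilidis and Pang [4], and the fact that limits of a definable family do not gain dimension (see [10]). Short proofs of the forms needed are included. Kuratowski limits of definable maps are also studied in [5]. As far as we know, mixed iterates of the four limits have not been counted before.

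Section 2 collects properties of the limits of definable maps. Section 3 reduces every composition to a normal form, and Section 4 shows that the normal forms are distinct. Section 5 treats maps with closed graph. Section 6 gives consequences for solution maps.

We use the following notation.

- A *word* is a composition of the *letters* $S,L,U,I$, the rightmost acting first. The empty word is $1$. The *dual* of a word is obtained by exchanging $S$ with $I$ and $L$ with $U$.
- $kF(\lambda)=\operatorname{cl}F(\lambda)$, $jF(\lambda)=\operatorname{int}F(\lambda)$ and $\delta_F(\lambda,x)=\min\{1,d(x,F(\lambda))\}$.
- $F|_Z$ equals $F$ on $Z\subseteq\Lambda$ and is empty elsewhere.
- $F\subseteq_fG$ and $F=_fG$ mean inclusion and equality for all but finitely many $\lambda$.
- $F\sim G$ means equality on a dense open subset of $\Lambda$.

# 2 Limits of definable maps

The first assertion below is Lemma 2.1 of [8], and the others follow directly from the definitions. They also hold when $\Lambda$ is an interval.

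**Lemma 2.1** *For arbitrary maps and every word $w$ the following hold.*

(i) $cSc=I$, $cLc=U$, $IF\subseteq LF\subseteq SF$ *and* $IF\subseteq UF\subseteq SF$.

(ii) *$SF$ has a closed graph and $IF$ has an open graph. Moreover $S=kS=Sk$, $L=kL=Lk$, $U=jU=Uj$ and $I=jI=Ij$.*

(iii) *If $G\subseteq F\subseteq C$, where $G$ has an open graph and $C$ a closed graph, then $G\subseteq wF\subseteq C$.*

(iv) *If $F\subseteq_fG$ and $w\ne1$, then $wF\subseteq wG$.*

(v) *(Locality) If the graphs of $F$ and $G$ agree on an open subset of $\Lambda\times X$, so do those of $wF$ and $wG$.*

Fix an o-minimal structure on the real field. The reader may take "definable" to mean "semialgebraic". All the operations above preserve definability. We use cell decomposition, definable choice, triangulation and the fiber dimension formula from [6], together with two facts. A set of negative dimension is empty.

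(D1) If $A$ is definable and nonempty, then $\dim(\operatorname{cl}A\setminus A)<\dim A$. In particular, the boundary of a definable subset of $X$ has dimension less than $m$.

(D2) A definable set covered by countably many definable sets of dimension at most $d$ has dimension at most $d$. This follows from Baire's theorem applied to a cell.

*In Sections 2–4 all maps are definable, and identities between words are understood on definable maps.*

**Lemma 2.2** *The following assertions hold.*

(i) *Let $Z\subseteq\Lambda$ be definable and nonempty. Outside a definable set of dimension less than $\dim Z$, all the functions $\delta_F(\cdot,x)$ are continuous relative to $Z$.*

(ii) $kF\subseteq_fSF$, $LF\subseteq_fkF$, $IF\subseteq_fjF$ *and* $jF\subseteq_fUF$.

(iii) *$SF\sim LF\sim kF$ and $UF\sim IF\sim jF$. Moreover, $kwF\sim kF$ if $w$ contains neither $U$ nor $I$, and $kwF\sim kjF$ otherwise.*

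**Proof.** For a fixed $x$, (i) follows from cell decomposition and (D1). Since $\delta_F$ is 1-Lipschitz in $x$, it suffices to consider $x\in\mathbb Q^m$, and (D2) applies.

If one of the first two inclusions in (ii) fails at $\mu$, then for some rational ball $V$ the point $\mu$ is isolated in $\{\lambda:F(\lambda)\cap V\ne\emptyset\}$ or in its complement. So the failures form a countable definable set, which is finite. The other two inclusions are dual.

The first part of (iii) is (i) applied to $F$ and $cF$ with $Z=\Lambda$. Thus, up to $\sim$, we may replace $S,L$ by $k$ and $U,I$ by $j$ in any word. Finally $kjk=kj$ by (D1). □

**Lemma 2.3** *Let $B\subseteq X$ be an open ball, let $F_1,\dots,F_r$ be maps, and let $\lambda^{i,s}\to\mu$ as $i\to\infty$ for $s=1,\dots,r$. If*
$$d\Big(x,\bigcup_sF_s(\lambda^{i,s})\Big)\to0\quad\text{for every }x\in B,$$
*then $B\subseteq\operatorname{cl}\bigcup_sUF_s(\mu)$.*

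**Proof.** Given a map $F$ and a ball $B_1$, there is $\varepsilon>0$ such that, for every $\lambda$, some ball of radius $\varepsilon$ in $B_1$ misses the boundary $\partial F(\lambda)$. Otherwise, definable choice gives a definable curve $\lambda(t)$, $t>0$, such that $\partial F(\lambda(t))$ meets every ball of radius $t$ in $B_1$. The set $E=\{(t,x):t>0,\ x\in\partial F(\lambda(t))\}$ has dimension at most $m$, while $\operatorname{cl}E\setminus E$ contains $\{0\}\times B_1$. This contradicts (D1).

A ball missing $\partial F(\lambda)$ lies in $F(\lambda)$ or in its complement. By compactness of the set of centers, every sequence of parameters therefore has a subsequence along which a fixed ball in $B_1$ is either always contained in the values of $F$ or always disjoint from them.

Start from any ball $B_1\subseteq B$ and apply this successively to $F_1,\dots,F_r$. By hypothesis, the resulting ball cannot be disjoint from the values for every $s$. So it lies in some $UF_s(\mu)$. □

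**Corollary 2.4** *For all $a\ge1$ and every word $w$,*
$$kU^ak=kU^a,\qquad kU^a(F\cup G)=k(U^aF\cup U^aG),\tag{1}$$
$$kU^aLw=kU^aIw=kU^aI.\tag{2}$$

**Proof.** For $a=1$, (1) is immediate from Lemma 2.3, and induction gives the general case. By (1), it suffices to prove (2) for $a=1$.

Since $IF$ has an open graph and $IF\subseteq_fF$, we have $IF\subseteq IwF\subseteq LwF$. It remains to show that $ULwF\subseteq kUIF$. Choose a definable dense open set $\Omega$ on which $kwF\subseteq kF$ and $jF=IF$. Let a ball $B$ lie in $LwF(\lambda^i)$, where $\lambda^i\to\mu$. By compactness of $\operatorname{cl}B$, there are points $\eta^i\in\Omega$ close to $\lambda^i$, with $\eta^i\to\mu$, such that $d(x,F(\eta^i))<1/i$ on $B$. Lemma 2.3 gives $B\subseteq kU(F|_\Omega)(\mu)$. This set lies in $kUIF(\mu)$, because $j(F|_\Omega)\subseteq IF$. □

# 3 Identities between iterated limits

**Lemma 3.1** *For every word $w$ the following hold.*

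(i) $SS=S$, $SwI=SI$, $SUU=SUSU=SU$ *and* $UUS=USUS=US$.

(ii) *If $w$ contains neither $U$ nor $I$, then $SLw=SL$ and $LSw=LS$. Otherwise $SLw=SI$ and $LSw=LSI$.*

(iii) $SIw=SULw=SI$.

**Proof.** Lemmas 2.1 and 2.2(ii) give $SS=S$ and the three chains
$$IF\subseteq wIF\subseteq SIF,\qquad UF\subseteq UUF\subseteq USUF\subseteq SUF,$$
$$jSF\subseteq_fUSF\subseteq_fSUSF\subseteq SF.$$
Applying $S$ to the first two and $U$ to the third proves (i).

For (ii), let $\Omega$ be any dense open set on which $SF=LF=kF$, and let $D$ be the closure of the graph of $(kF)|_\Omega$. We claim that $SLF=D$ and $LSF=LD$.

Density of $\Omega$ gives $LF\subseteq D$, so $SLF\subseteq D$. By locality $SLF=kF$ on $\Omega$, and $SLF$ has a closed graph. Hence $SLF=D$.

Next, $D\subseteq SF$ gives $LD\subseteq LSF$. Let $x\in LSF(\mu)$ and let $B$ be a closed ball centered at $x$. There is a punctured open neighborhood $W$ of $\mu$ such that $D(\lambda)$ meets $B$ for all $\lambda\in W\cap\Omega$. As $D$ is closed and $B$ is compact, this holds for all $\lambda\in W$. So $x\in LD(\mu)$, which proves the claim.

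It follows that $kF\sim kG$ implies $SLF=SLG$ and $LSF=LSG$. Now (ii) follows from Lemma 2.2(iii) and $SLI=SI$.

Finally, $SIw=SLIw=SI$ by (i) and (ii), and $SULw=SUI=SI$ by (2). □

**Lemma 3.2** $L^{n+1}=L^n$.

**Proof.** Put $H_a=L^akF$ and $E_a=\{\lambda:H_a(\lambda)\ne H_{a+1}(\lambda)\}$. Then $\dim E_0\le n-1$. Suppose that $\dim E_a\le d$ with $d\ge1$, and let $Z=\operatorname{cl}E_a$. By locality, $E_{a+1}\subseteq Z$.

Let $\mu\in Z$ be a point at which all $\delta_{H_{a+1}}(\cdot,x)$ are continuous relative to $Z$, and let $x\in H_{a+1}(\mu)$. Then $d(x,H_{a+1}(\lambda))\to0$ as $\lambda\to\mu$ in $Z$. The same holds outside $Z$, where $H_{a+1}=H_a$. Hence $H_{a+1}(\mu)\subseteq H_{a+2}(\mu)$. By Lemma 2.2(i) and (ii), $\dim E_{a+1}\le d-1$.

Thus $E_{n-1}$ is finite, and applying $L$ gives $H_n=H_{n+1}$. □

The next lemma rests on the observation that, outside a set of codimension two, a definable map has only finitely many limit values at each point.

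**Lemma 3.3** *Let $H$ be empty outside a closed definable set $Z$ with $\dim Z\le d$. There is a closed definable set $Y$ with $\dim Y\le d-2$ such that*

(i) *$jSH(\mu)\subseteq kUH(\mu)$ for all $\mu\notin Y$;*

(ii) $UUH\subseteq k\big(UH\cup U((UH)|_Y)\big)$.

**Proof.** By Lemma 2.2(i) and induction on dimension, $Z$ has a finite definable partition such that all $\delta_H(\cdot,x)$ are continuous on each piece. Triangulate $Z$ compatibly with it, and let $\sigma_1,\dots,\sigma_r\subseteq Z$ correspond to the open simplices.

Fix $\sigma=\sigma_s$ and $x\in\mathbb Q^m$, and let $\Gamma$ be the graph of $\delta_H(\cdot,x)$ on $\sigma$. For $\mu\in\operatorname{cl}\sigma\setminus\sigma$, the cluster values of this function at $\mu$ form the fiber of $\operatorname{cl}\Gamma\setminus\Gamma$ over $\mu$. By (D1), this fiber is finite outside a definable set of dimension at most $d-2$. It is also connected, because $\mu\in Z$ has arbitrarily small neighborhoods whose intersections with $\sigma$ are connected. So it is then a single point.

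By (D2) and the Lipschitz dependence on $x$, there is a closed definable set $Y$, with $\dim Y\le d-2$, having the following property. If $\mu\notin Y$ is an accumulation point of $\sigma_s$, then $\delta_H(\lambda,\cdot)$ converges, uniformly on bounded sets, as $\lambda\to\mu$ in $\sigma_s$. Each point of $SH(\mu)$ is a zero of one of these limit functions. Consequently:

$(*)$ If $\mu\notin Y$, $B\subseteq SH(\mu)$ is a ball and $\varepsilon>0$, there are $r$ points $\lambda^s$ with $0<|\lambda^s-\mu|<\varepsilon$ such that $d(x,\bigcup_sH(\lambda^s))<\varepsilon$ on $B$.

Assertion (i) follows from $(*)$ and Lemma 2.3.

For (ii), let a ball $B$ lie in $UH(\lambda^i)$, where $\lambda^i\to\mu$. If infinitely many $\lambda^i$ belong to $Y$, then $B\subseteq U((UH)|_Y)(\mu)$. Otherwise apply $(*)$ at $\lambda^i$, for large $i$, with $\varepsilon=|\lambda^i-\mu|/2$. Lemma 2.3 then gives $B\subseteq kUH(\mu)$. □

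**Proposition 3.4** *Let $a\ge1$. If $2a\ge n$, then $kU^{a+1}F=kU^aF$. If $2a\ge n-1$, then $kU^{a+1}F=_fkU^aF$, and hence $LU^{a+1}=LU^a$.*

**Proof.** Put $H_0=F$ and $Z_0=\Lambda$. Let $Z_{p+1}$ be the set $Y$ given by Lemma 3.3 for $H_p$ and $Z_p$, and put $H_{p+1}=(UH_p)|_{Z_{p+1}}$. Then $\dim Z_p\le n-2p$ and $H_p\subseteq U^pF$. We claim that
$$U^{p+1}F\subseteq k(U^pF\cup UH_p).\tag{3}$$
This is trivial for $p=0$. If it holds for $p$, then (1), Lemma 3.3(ii) and $UH_p\subseteq U^{p+1}F$ give
$$U^{p+2}F\subseteq k(U^{p+1}F\cup UUH_p)\subseteq k(U^{p+1}F\cup UH_{p+1}).$$

If $2a\ge n$, then $Z_a$ is finite and $UH_a$ is empty. If $2a\ge n-1$, then $\dim Z_a\le1$, and Lemma 2.2(i) gives $UH_a\subseteq SH_a\subseteq_fkH_a\subseteq kU^aF$. In both cases (3) yields one inclusion. The other follows by applying $U^a$ to $jF\subseteq_fUF$. □

A map is *semilinear* if its graph is a finite union of sets, each defined by finitely many affine equations and strict affine inequalities. By Fourier–Motzkin elimination, this class is preserved by the four limits and by $c$.

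**Definition 3.5** *Let $n\ge2$ and $h=\lfloor n/2\rfloor$. The* long list *consists of $1$, the following words, and their duals:*

(a) $S,\ SL,\ SU,\ SI,\ SUS,\ SUSL$;

(b) $LI,\ LIS,\ LIL,\ LIU$;

(c) *$L^by$, where $1\le b\le n$ and $y$ is one of*
$$1,\ S,\ SI,\ US,\ USL,\ USU,\ USI,\ U^a,\ U^aI\qquad(1\le a\le h).$$

*The* short list *is formed in the same way, keeping only the first four words of* (a)*, the first two of* (b)*, and $y\in\{1,S,SI,U,UI\}$ in* (c)*.*

The long list has $1+2(10+n(7+2h))=4nh+14n+21$ words. The short list has $1+2(6+5n)=10n+13$.

**Proposition 3.6** *Let $n\ge2$. Every word equals a word of the long list. If $n=2$, or if only semilinear maps are considered, every word equals a word of the short list.*

**Proof.** By duality it suffices to treat words beginning with $S$ or $L$. By Lemma 3.1, the set (a) is closed under right multiplication by each letter. So every word beginning with $S$ reduces to (a).

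Since $UUS=USUS=US$, every word beginning with $U^aS$, $a\geq1$, reduces to one of
$$US,\ USL,\ USU,\ USI.\tag{4}$$
Dually, every word beginning with $L^bI$, $b\geq1$, reduces to (b).

Consider now $L^bv$, where $v$ does not begin with $L$ or $I$. By Lemma 3.2 we may assume $b\le n$. If $v$ is empty, the word is in (c). If $v$ begins with $S$, use Lemma 3.1(ii). Otherwise $v=U^av'$, where $a\ge1$ and $v'$ does not begin with $U$. If $v'$ begins with $S$, use (4). If it begins with $L$ or $I$, then $Lv=LU^aI$ by (2). In this case, and when $v'$ is empty, Proposition 3.4 allows us to take $a\le h$. This proves the first assertion.

For the second, we show that in both cases
$$jSF\subseteq_fkUF.\tag{5}$$
For $n=2$ this is Lemma 3.3(i). If $F$ is semilinear, write its graph as a finite union of relatively open convex sets $P_s$. Discard the finitely many $\mu$ for which some nonempty $P_s$ lies in $\{\mu\}\times X$. Every ball in $SF(\mu)$ contains an open ball $B$ with $\{\mu\}\times B\subseteq\operatorname{cl}P_s$ for some $s$. Take $(\lambda,x)\in P_s$ with $\lambda\ne\mu$. Then
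$$(1-t)B+tx\subseteq F((1-t)\mu+t\lambda)\qquad(0<t<1),$$
so $B\subseteq UF(\mu)$. This proves (5).

Since $UF\subseteq UUF\subseteq USF\subseteq jSF$, (5) gives $kUF=_fkUUF=_fkUSF$. Hence
$$SUS=SU,\qquad LUS=LUU=LU.$$
Applying $U$ to $jSF\subseteq_fkUF\subseteq_fSUF\subseteq SF$ gives $US=USU$. Therefore $USL=USUL=USI$. Dually, $LIL=LI$ and $LIU=LIS$. Together with $SUL=SI$ and $LUL=LUI$, these identities reduce the long list to the short one. □

# 4 The number of iterated limits

We first construct two maps for which the iterations last as long as possible. Coordinates of $\lambda$ are written $\lambda_1,\dots,\lambda_n$.

**Lemma 4.1** *There is a semilinear map $P:\mathbb R^n\rightrightarrows\mathbb R$ with open graph such that, $C$ being the closure of this graph, $0\in L^{n-1}UP(0)$ and $L^nC(0)=\emptyset$.*

**Proof.** Put $\lambda_0=1$. Let $P(\lambda)$ be the union, over $1\le i\le n$, of the intervals
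$$(2\lambda_{i-1},3\lambda_{i-1})\ \text{ if }\lambda_1,\dots,\lambda_i>0,\qquad(-\lambda_{i-1},\lambda_{i-1})\ \text{ if }\lambda_1,\dots,\lambda_{i-1}>0>\lambda_i.$$

Let $T_i=\{\lambda:\lambda_1,\dots,\lambda_{i-1}>0,\ \lambda_i=0\}$. We show by induction on $b$ that $0\in L^bUP(\mu)$ whenever $\mu\in T_i$ and $b\le n-i$. For $b=0$, let the $i$th coordinate increase to $0$. For $b\ge1$ and $\lambda$ near $\mu$ there are three cases.

- If $\lambda_i<0$, or $\lambda_i>0>\lambda_{i+1}$, then $0\in P(\lambda)$.
- If $\lambda\in T_i\cup T_{i+1}$, then $0\in L^{b-1}UP(\lambda)$ by induction.
- If $\lambda_i,\lambda_{i+1}>0$, then $5\lambda_i/2\in P(\lambda)$.

Since $P\subseteq L^{b-1}UP$, the induction is complete. Taking $i=1$ gives the first assertion.

Let $W_i(\lambda)=\bigcup_{1\le l<i}[2\lambda_{l-1},3\lambda_{l-1}]$. We show by downward induction on $i$ that
$$L^{n+1-i}C(\lambda)\subseteq W_i(\lambda)\quad\text{for }\lambda=(\lambda_1,\dots,\lambda_{i-1},0,\dots,0),\ \ \lambda_1,\dots,\lambda_{i-1}>0.$$
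This is clear for $i=n+1$. For $i\le n$, replace the $i$th coordinate by $t$. If $t>0$, the value of $L^{n-i}C$ lies in $W_i(\lambda)\cup[2\lambda_{i-1},3\lambda_{i-1}]$ by induction. If $t<0$, it lies in the value of $C$, which is $W_i(\lambda)\cup[-\lambda_{i-1},\lambda_{i-1}]$. The inferior limit lies in the intersection of these two sets, which is $W_i(\lambda)$. Taking $i=1$ finishes the proof. □

**Lemma 4.2** *Let $a\ge1$ and $2a-1\le n$. There is a semialgebraic map $G_a:\mathbb R^n\rightrightarrows\mathbb R$ with open graph, depending only on the first $2a-1$ coordinates, such that $U^{a-1}G_a(0)=\emptyset$ and $U^aG_a(0)\supseteq(-1,1)$.*

**Proof.** Name these coordinates $u_0,u_1,v_1,\dots,u_{a-1},v_{a-1}$. Let $Q$ be the open set defined by all the inequalities $0<u_i<1$ and $|v_i|<u_i$. Put
$$r_p=u_0\cdots u_{p-1},\qquad z_p=\sum_{i=1}^pr_{i-1}\frac{v_i}{u_i}\qquad(r_0=1,\ z_0=0).$$
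Let $G_a(\lambda)=(z_{a-1}-r_{a-1},z_{a-1}+r_{a-1})$ on $Q$, and let $G_a$ be empty elsewhere.

Let $Q_p$ be defined by the inequalities of $Q$ for $i\le p$ and by $u_i=v_i=0$ for $i>p$. We claim that
$$U^{a-1-p}G_a(\lambda)\supseteq(z_p-r_p,z_p+r_p)\quad\text{on }Q_p.$$
This holds for $p=a-1$. To pass from $p$ to $p-1$, fix $\theta\in(-1,1)$ and approach a point of $Q_{p-1}$ with $(u_p,v_p)=(t,\theta t)$, $t\downarrow0$. The interval has center $z_{p-1}+\theta r_{p-1}$ and radius $r_p$, both independent of $t$, so it survives one more application of $U$. This proves the claim. Taking $p=0$ and $u_0\downarrow0$ gives $U^aG_a(0)\supseteq(-1,1)$.

For $\lambda\in\operatorname{cl}Q$ with $u_0,\dots,u_p>0$, let $J_p(\lambda)$ be the closed interval with center $z_p$ and radius $r_p+\dots+r_{a-1}$. Let $J_p$ be empty elsewhere. Then $G_a\subseteq J_{a-1}$, and $J_p\subseteq J_{p-1}$ for $p\ge1$.

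Over the open set $\{u_0,\dots,u_{p-1}>0\}$ the graph of $J_{p-1}$ is relatively closed, so $UJ_p\subseteq J_{p-1}$ there. On approaching any other point, the radius of $J_p$, which is at most $ar_p$, tends to $0$, so $UJ_p$ is empty at that point. Thus $UJ_p\subseteq J_{p-1}$ everywhere, and $U^{a-1}G_a(0)\subseteq J_0(0)=\emptyset$. □

**Theorem 4.3** *Let $m\ge1$. The maximum of $\kappa(F)$ over definable maps $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is*
$$18\ \ (n=1),\qquad66\ \ (n=2),\qquad8n\lfloor n/2\rfloor+28n+42\ \ (n\ge3),$$
*and it is attained by a semialgebraic map. The maximum over semilinear maps is $18$ for $n=1$ and $20n+26$ for $n\ge2$.*

**Proof.** By Lemma 2.1(i), every composition of the five operations has the form $w$ or $cw$ for a word $w$. For $n\ge2$ the upper bounds thus follow from Proposition 3.6. For $n=1$ the relations $\sim$ and $=_f$ coincide on definable maps, and Lemma 2.2(iii) reduces every word to one of the nine words
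$$1,\ S,\ SI,\ L,\ LI,\ U,\ US,\ I,\ IS.$$

For the lower bounds it suffices to separate each pair of words in the relevant list by some map of the class. Indeed, translate the finitely many separating maps so that the parameters at which they separate are the centers of disjoint open cubes. Let $F$ agree with them on these cubes and be empty elsewhere. By locality the maps $wF$ are distinct. They differ from all the maps $cw'F$, as one sees far from the cubes.

We may also assume $m=1$, since the four limits commute with multiplying the values by $\mathbb R^{m-1}$. All the maps used below are semialgebraic, and only semilinear ones are needed for $n=1$ and for the short list.

*Step 1: the leftmost letter.* A one-point graph separates $1$ from all other words. On the constant map $[0,1]$, a word gives $[0,1]$ if it begins with $S$ or $L$, and $(0,1)$ if it begins with $U$ or $I$. On the map equal to $\mathbb R$ for $\lambda_1>0$ and empty elsewhere, the resulting value at $0$ is $\mathbb R$ if the word begins with $S$ or $U$, and empty if it begins with $L$ or $I$.

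By duality, only pairs of words both beginning with $S$, or both with $L$, remain. For $n=1$ these are separated by the constant map $F_1=\{0\}$. From now on $n\ge2$.

*Step 2: the groups* (a) *and* (b). Put $M_q=\{\lambda:\lambda_1=\dots=\lambda_q=0\}$. Let $F_2$ have graph $M_1\times\mathbb R$. For $n\ge3$, let $F_3(\lambda)=\{\lambda_2/\lambda_1\}$ if $\lambda_1>0$, with empty values elsewhere.

The map $F_1$ is fixed by $S,L$ and made empty by $U,I$. The map $F_2$ is fixed by $S,U$ and made empty by $L,I$. The map $F_3$ is made empty by $U,I$, whereas $SF_3$ and $SLF_3$ contain $M_2\times\mathbb R$, which is fixed by $S,U$. Marking nonempty results by $+$, we obtain:

| | $S$ | $SL$ | $SU$ | $SI$ | $SUS$ | $SUSL$ | $US$ | $USL$ | $USU$ | $USI$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $F_1$ | + | + | − | − | − | − | − | − | − | − |
| $F_2$ | + | − | + | − | + | − | + | − | + | − |
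| $F_3$ | + | + | − | − | + | + | + | + | − | − |

So the words of (a) are distinct. The words (4) are distinct too, and hence so are their duals, the words of (b).

*Step 3:* (b) *against* (c). Let $F(\lambda)=[0,1]$ for $\lambda_1\le0$ and $F(\lambda)=[1,2]$ for $\lambda_1>0$. For every word $w$, the map $IwF$ is empty on $M_1$, so $LIwF(0)=\emptyset$. If $y$ is empty or begins with $S$ or $U$, then $1\in kyF(\lambda)$ for all $\lambda$, so $1\in L^byF(0)$.

*Step 4: the factor $y$ in* (c). For $1\le q<n$ put
$$N_q(\lambda)=\{x:|x|<|\lambda_1|+\dots+|\lambda_q|\}.$$
Suppose that $F\supseteq N_q$ depends only on $\lambda_1,\dots,\lambda_q$. Then, for every $b\ge1$,
$$0\in L^byF(0)\iff0\in kyF(0).\tag{6}$$
Indeed, approaching $0$ along $M_q$ shows that $L^byF(0)\subseteq kyF(0)$. Conversely, if $0\in kyF(0)$, then $0\in kyF(\lambda)$ on $M_q$ by invariance, and off $M_q$ because $N_q\subseteq yF$.

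Say that $F$ *accepts* $y$ if the two sides of (6) are true. A map accepting just one of $y,y'$ separates $L^by$ from $L^{b'}y'$ for all $b,b'\ge1$. Write $\overline N_q$ for the closure of the graph of $N_q$. We shall use that
$$yH(0)=\emptyset\quad\text{if }H\subseteq\overline N_q\text{ and }y\text{ begins with }U,\tag{7}$$
since $yH(0)$ is then an open subset of $\{0\}$.

The map $\overline N_1$ accepts exactly $1,S,SI$, and $N_1$ accepts exactly $S,SI$. The map $F_1$ separates $L^bS$ from $L^{b'}SI$. This leaves the factors beginning with $U$. For $n\geq3$, let $F_4(\lambda)$ be the open interval with center $\lambda_2/\lambda_1$ and radius $\lambda_1$ if $\lambda_1>0$, with empty values elsewhere. Acceptance is as follows.

| | $US$ | $USL$ | $USU$ | $USI$ | $U^a$ | $U^aI$ |
|---|---|---|---|---|---|---|
| $N_1\cup F_2$ | + | − | + | − | + | − |
| $N_2\cup F_3$ | + | + | − | − | − | − |
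| $N_2\cup F_4$ | + | + | + | + | − | − |

In the first two rows, the signs $+$ follow from Step 2 by monotonicity. The signs $-$ follow from (7), because $IF\subseteq LF\subseteq\overline N_1$ in the first row and $jF=N_2$ in the second.

In the third row, the graph of $F$ is open and its closure contains $M_2\times\mathbb R$, which gives the signs $+$. We have $UF_4\subseteq F_4$, since the intervals vary continuously for $\lambda_1>0$ and their lengths tend to $0$ with $\lambda_1$. Thus (1) and (7) give $U^aF(0)=\emptyset$. Also $U^aIF=U^aF$, because $IF=_fF$ for a definable open graph.

Finally, let $2\le a\le h$, so that $2a-1<n$. The maps $U^{a'}G_a$ increase with $a'\ge1$. By Lemma 4.2, (1) and (7), the map $N_{2a-1}\cup G_a$, whose graph is open, accepts $U^{a'}$ and $U^{a'}I$ exactly when $a'\ge a$. All factors $y$ are now separated.

*Step 5: the exponent $b$.* Take $P$ and $C$ from Lemma 4.1. Every factor $y$ in (c) is empty or begins with $S$ or $U$, so $UP\subseteq yC\subseteq C$. Hence $L^{n-1}yC\ne L^nyC$. If $L^byC=L^{b'}yC$ for some $b<b'\le n$, the sequence $(L^pyC)_{p\ge b}$ would be periodic. By Lemma 3.2 it would then be constant, a contradiction. □

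# 5 Maps with closed graph

We now drop definability. In this section words contain only $L$ and $U$, and the auxiliary maps go from $[-1,1]$ to $\mathbb R$. The idea is to build maps that detect the leftmost letter of a word, and then to delay this detection by any number of steps.

Call $\Phi$ *admissible* if its graph is closed and, for every word $w$ and every $\lambda\ne0$, each interval of length $11$ meets both $w\Phi(\lambda)$ and its complement. Put
$$E=\mathbb Z+[0,\tfrac12],\qquad A_+=8\mathbb Z+[0,5],\qquad A_-=8\mathbb Z+[4,9],\qquad\theta(\lambda)=\sin\frac{\pi}{2\lambda}.$$
Let $A_\lambda$ be $A_+$ or $A_-$ according to the sign of $\lambda$. Define $\Delta\Phi(0)=\mathbb R$ and
$$\Delta\Phi(\lambda)=\big(|\lambda|\Phi(\theta(\lambda))\cap A_\lambda\big)\cup\big(|\lambda|E\setminus\operatorname{int}A_\lambda\big)\qquad(\lambda\ne0).$$

**Lemma 5.1** *If $\Phi$ is admissible, so is $\Delta\Phi$. If moreover $w\Phi(0)$ is $\emptyset$ or $\mathbb R$, then*
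$$Lw\Delta\Phi(0)=Uw\Delta\Phi(0)=w\Phi(0).$$

**Proof.** The graph of $\Delta\Phi$ is closed. Relative to $[-1,1]$, the function $\theta$ maps small punctured neighborhoods of each $\lambda\ne0$ onto a base of punctured neighborhoods of $\theta(\lambda)$. So, away from $0$, both limits commute with substitution of $\theta$. They also commute there with multiplication by $|\lambda|$. By locality, for $\lambda\ne0$:

- on $\operatorname{int}A_\lambda$, the set $w\Delta\Phi(\lambda)$ agrees with $|\lambda|\,(w\Phi)(\theta(\lambda))$;
- outside $A_\lambda$, it lies between $|\lambda|\operatorname{int}E$ and $|\lambda|E$.

Every interval of length $11$ contains a component of $\mathbb R\setminus A_\lambda$, and these components have length $3$. Hence $\Delta\Phi$ is admissible.

Suppose that $w\Phi(0)=\mathbb R$. At the zeros $\pm1/(2i)$ of $\theta$, the value of $w\Delta\Phi$ contains $\operatorname{int}A_\pm$. These two open sets cover $\mathbb R$, so $Uw\Delta\Phi(0)=\mathbb R$. Moreover, for every $\lambda\ne0$, the set $w\Delta\Phi(\lambda)$ meets each interval of length $11|\lambda|$ that avoids $\partial A_\lambda$. Hence $Lw\Delta\Phi(0)=\mathbb R$.

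If $w\Phi(0)=\emptyset$, the same argument shows that both limits of $cw\Delta\Phi$ at $0$ equal $\mathbb R$, and Lemma 2.1(i) applies. □

**Theorem 5.2** *There is a map $F:\mathbb R\rightrightarrows\mathbb R$ with closed graph such that the maps $wF$, for all words $w$ in $L$ and $U$, are pairwise distinct. In particular, $L$ and $U$ generate a free monoid.*

**Proof.** Put $\Psi_1(0)=\Psi_2(0)=\mathbb R$ and, for $\lambda\ne0$,
$$\Psi_1(\lambda)=|\lambda|E,\qquad\Psi_2(\lambda)=\begin{cases}\mathbb Z+[0,\frac14]&\text{if }\lambda<0,\\ \mathbb Z+[\frac12,\frac34]&\text{if }\lambda>0.\end{cases}$$
For $\lambda\ne0$ and any word $u$, the set $u\Psi_s(\lambda)$ lies between $\Psi_s(\lambda)$ and its interior. So both maps are admissible, and
$$Lu\Psi_1(0)=\mathbb R,\qquad Uu\Psi_1(0)=\emptyset,\qquad Lu\Psi_2(0)=\emptyset.$$

Write two different words as $wv$ and $wv'$, where $w$ is their longest common left factor, of length $t$. Either $v$ and $v'$ begin with different letters, or exactly one of them is empty. In each case there is $s$ with $\{v\Psi_s(0),v'\Psi_s(0)\}=\{\emptyset,\mathbb R\}$. Applying Lemma 5.1 $t$ times gives
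$$wv\Delta^t\Psi_s(0)=v\Psi_s(0)\ne v'\Psi_s(0)=wv'\Delta^t\Psi_s(0).$$

Place translates of the countably many maps $\Delta^t\Psi_s$ on the intervals $[3i-1,3i+1]$, $i\in\mathbb N$, and let $F$ be empty elsewhere. Its graph is closed, and by locality it separates all words. □

# 6 Final remark

The solution map of the parametric variational relation problem of [8] is
$$\Sigma(\lambda)=\{x\in A^\lambda:\ x\in S_1^\lambda(x),\ R^\lambda(x,b,y)\text{ holds for all }b\in S_2^\lambda(x),\ y\in T^\lambda(x,b)\}.$$
If the spaces are Euclidean and the data are semialgebraic jointly in all variables, then $\Sigma$ is semialgebraic, and Theorem 4.3 bounds $\kappa(\Sigma)$ in terms of the number of parameters alone. The bound is sharp, because every map $F$ is the solution map for trivial constraints and the relation $x\in F(\lambda)$.

**Corollary 6.1** *Let $\Sigma:\mathbb R^n\rightrightarrows\mathbb R^m$ be semialgebraic with closed graph. Then $L^n\Sigma$ is the largest inner-continuous map contained in $\Sigma$, and*
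$$\operatorname{int}L^n\Sigma(\lambda)=\operatorname{int}L^{\lceil n/2\rceil}\Sigma(\lambda)\quad\text{for every }\lambda.$$
*In general, neither $n$ in the first assertion nor $\lceil n/2\rceil$ in the second can be lowered.*

**Proof.** Inner continuity of a map $G$ means $G\subseteq LG$. By Lemmas 2.1 and 3.2, $L^n\Sigma$ is inner-continuous and contained in $\Sigma$. Every inner-continuous $G\subseteq\Sigma$ satisfies $G\subseteq L^nG\subseteq L^n\Sigma$. The equality of interiors is the dual of Proposition 3.4. Sharpness is shown by the map $C$ of Lemma 4.1 and by the complement of the map $G_{\lceil n/2\rceil}$ of Lemma 4.2. □

Smoothness of the data cannot replace semialgebraicity in the bound on $\kappa(\Sigma)$. Every closed subset of $\mathbb R^2$ is the zero set of a nonnegative $C^\infty$ function. So the map of Theorem 5.2 is the solution map of a single smooth inequality $f(\lambda,x)\le0$.
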